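\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\rR}{\mathsf{R}}
\newcommand{\rS}{\mathsf{S}}
\newcommand{\rT}{\mathsf{T}}
\newcommand{\UR}{\mathsf{UR}}
\newcommand{\WUR}{\mathsf{WUR}}
\newcommand{\PQE}{\mathsf{PQE}}
\newcommand{\atoms}{\mathrm{atoms}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dl}{\mathrel{{:}\text{-}}}
\renewcommand{\phi}{\varphi}

\title{A Short Proof of the Uniform Reliability Dichotomy\\
for Self-Join-Free Conjunctive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{uniform reliability} problem for a fixed Boolean Conjunctive Query
(CQ) asks for the number of subsets of an input database on which the query is
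true. For CQs without self-joins, Amarilli and Kimelfeld proved that the problem
is \#P-complete unless the query is \emph{hierarchical}, in which case it can be
solved in polynomial time. Their hardness result also holds when facts are kept
independently with a fixed rational probability in $(0,1)$ for each relation.

We give a short proof of these results. It reduces from counting the independent
sets of a graph, makes a single oracle call, and uses no linear algebra. Its
core, the hardness of the query $\rR(x),\rS(x,y),\rT(y)$, takes about a page. We
also recover their classification for the case where some relations have
probability~$1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a \emph{tuple-independent probabilistic database}, each fact is present with
its own probability, independently of the other facts, and evaluating a Boolean
query means computing the probability that it holds. Dalvi and Suciu~\cite{DS07}
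determined the data complexity of this task for Boolean Conjunctive Queries
(CQs) without self-joins. It takes polynomial time for the \emph{hierarchical}
queries and is \#P-hard for all others, the smallest of which is
$Q_1 \dl \rR(x),\rS(x,y),\rT(y)$.

Their reduction needs facts of probability~$1$. It therefore does not apply to
\emph{uniform reliability}, where all probabilities are~$\frac12$ and the task
amounts to counting the subsets of the database that satisfy the query. Amarilli
and Kimelfeld~\cite{AK21,AK22} showed that the same self-join-free CQs are hard
in this setting. More generally, they proved hardness for \emph{weighted uniform
reliability}, where each relation has a fixed rational probability in $(0,1)$
that is shared by all of its facts~\cite{AK22}.

Nearly all of the difficulty lies in the query~$Q_1$. The proof
in~\cite[Sections~5--7]{AK22} reduces from counting the independent sets of a
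bipartite graph, whose two sides are represented by $\rR$-facts and $\rT$-facts.
If the graph has $m$ edges and sides of sizes $n_1$ and $n_2$, the reduction
makes $(n_1+1)(n_2+1)(m+1)^3$ oracle calls. It then solves a linear system whose
unknowns have five indices and whose matrix is a Kronecker product of three
Vandermonde matrices. Invertibility is shown by two rounding arguments and a
case analysis, several pages long, of a gadget with seven facts.

In this paper, we replace that argument with a direct calculation. We start from
an arbitrary graph and represent \emph{all} of its vertices by $\rR$-facts. A
gadget is a single $\rT$-fact, joined by $\rS$-facts either to one vertex or to
the two ends of an edge. The point is that an edge gadget with only one end
present behaves exactly like a one-vertex gadget. Hence, if we pad the instance
so that all vertices lie in equally many gadgets, the probability that $Q_1$ is
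false becomes a known multiple of
\[
  \sum_{X} \mu^{|X|}\,\lambda^{\ee(X)},
\]
where $X$ ranges over the vertex sets and $\ee(X)$ counts the edges inside~$X$.
Repeating the gadgets makes $\lambda$ very large and $\mu$ very small. The
coefficients of this polynomial, and with them the number of independent sets,
can then be read from its value like the digits of a number. The only property
of the gadget that needs checking is a one-line inequality,
Equation~\eqref{eq:gap}.

\paragraph{Related work.}
The dichotomies proved here are those of~\cite{AK22}; our contribution is the
proof for~$Q_1$. The conference version~\cite{AK21} treats probability~$\frac12$
and also solves a linear system with five indices. Later work that needs the
hardness of~$Q_1$ adapts the original proof~\cite{Ama23} or cites
it~\cite{AMS26}, and we are not aware of an earlier simplification.

From~\cite{AK22} we keep the one-vertex gadget, its use to separate orders of
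magnitude, and the conditioning on the vertices that are present. Our reductions
from $Q_1$ to other queries are condensed forms of theirs, which in turn
follow~\cite{DS07}. Kenig and Suciu~\cite{KS21} also reduce from arbitrary
graphs, with gadgets whose two ends lie on the same side, to prove that uniform
reliability is hard for their ``final type-I'' queries. They vary the length of
the gadgets and solve a linear system, and for $Q_1$ itself they refer to
Amarilli and Kimelfeld.

The other ingredients are standard in counting complexity. Recovering bounded
coefficients from a single evaluation goes back to Valiant~\cite{Val79}.
Kotek~\cite{Kot12} uses parallel paths of length two, as well as pendant trees,
to interpolate Ising polynomials. It is also well known that, for two-spin
systems on regular graphs, weight can be moved between edges and vertices (see,
e.g., \cite[Appendix~B]{CCGL12}); our padding makes this possible. Our sums are
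partition functions of the kind classified by Bulatov and Grohe~\cite{BG05}, but
we use no such classification. The only hardness result that we assume is the
one for counting independent sets.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:result} states the
main theorems. Section~\ref{sec:transfer} reduces them to the hardness of~$Q_1$,
which is proved in Sections~\ref{sec:encode} and~\ref{sec:decode}.
Section~\ref{sec:det} extends the result to relations of probability~$1$, and
Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Databases and conjunctive queries.}
An \emph{atom} is an expression $U(t_1,\dots,t_p)$, where $U$ is a relation
symbol of arity~$p$ and each $t_i$ is a variable or a constant. A \emph{fact} is
an atom without variables, and an \emph{instance} is a finite set of facts. We
view a \emph{CQ} as a finite nonempty set~$Q$ of atoms. A \emph{homomorphism}
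from $Q$ to an instance~$I$ is a map $h$ from the variables of~$Q$ to constants
such that $h(Q)\subseteq I$, and we write $I\models Q$ if one exists.

The query $Q$ is \emph{self-join-free} if its atoms have pairwise distinct
relation symbols. Let $\atoms(x)$ be the set of atoms of~$Q$ that contain the
variable~$x$. The query is \emph{hierarchical} if any two of these sets are
disjoint or comparable under inclusion. This condition fails for
\[
  Q_1 \dl \rR(x),\rS(x,y),\rT(y).
\]

\paragraph{Probabilistic query evaluation.}
For a fixed CQ $Q$, the input to $\PQE(Q)$ is an instance~$I$ with a rational
probability for each fact. A random \emph{possible world} $J\subseteq I$ is
drawn by keeping the facts independently with these probabilities, and the
output is the probability that $J\models Q$. As in~\cite{AK22}, the tractable
side of the dichotomy comes from the following result.

\begin{thm}[\cite{DS07}]\label{thm:DS}
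If $Q$ is a hierarchical self-join-free CQ, then $\PQE(Q)$ can be solved in
polynomial time.
\end{thm}

\paragraph{Counting complexity.}
Throughout, \#P-hardness refers to polynomial-time Turing reductions. A set of
vertices of a graph is \emph{independent} if it contains no edge. The
complements of such sets are the satisfying assignments of a monotone 2-CNF
formula, and counting them is a classical hard problem.

\begin{thm}[\cite{Val79,PB83}]\label{thm:IS}
Counting the independent sets of a simple undirected graph is \#P-hard.
\end{thm}

\section{Problem Statement and Main Result}\label{sec:result}

\begin{defi}
Fix a CQ $Q$. The \emph{uniform reliability} problem $\UR(Q)$ is to compute,
given an instance~$I$, the number of sets $J\subseteq I$ with $J\models Q$.

A \emph{weighting} of~$Q$ is a map $\phi$ from its relation symbols to rational
numbers in $(0,1]$. For an atom or fact~$A$, we write $\phi(A)$ for the value on
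its relation symbol. For fixed $Q$ and~$\phi$, the \emph{weighted uniform
reliability} problem $\WUR(Q,\phi)$ is the special case of $\PQE(Q)$ in which
each fact $f$ has probability $\phi(f)$. We denote its answer on~$I$ by
$\Pr(Q,I,\phi)$.
\end{defi}

We prove the following two statements, which are Theorems~3.2 and~3.5
of~\cite{AK22}.

\begin{thm}\label{thm:UR}
For a self-join-free CQ $Q$, the problem $\UR(Q)$ can be solved in polynomial
time if $Q$ is hierarchical, and is \#P-complete if it is not.
\end{thm}

\begin{thm}\label{thm:WUR}
If $Q$ is a non-hierarchical self-join-free CQ and $\phi$ is a weighting with
values in $(0,1)$, then $\WUR(Q,\phi)$ is \#P-hard.
\end{thm}

Theorem~\ref{thm:UR} follows from Theorems~\ref{thm:DS} and~\ref{thm:WUR}.
Indeed, the answer to $\UR(Q)$ is $2^{|I|}\Pr(Q,I,\phi)$ for the constant
weighting $\phi=\frac12$, and $\UR(Q)$ is in \#P because $J\models Q$ can be
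tested in polynomial time. It remains to prove Theorem~\ref{thm:WUR}.

\section{Passing from $Q_1$ to Other Queries}\label{sec:transfer}

We first show, as in~\cite{DS07,AK22}, that it suffices to consider~$Q_1$.

\begin{lem}\label{lem:transfer}
Let $Q$ and $\phi$ be as in Theorem~\ref{thm:WUR}. There are a weighting
$\phi_1$ of~$Q_1$ with values in $(0,1)$, a rational $\kappa>0$, and a
polynomial-time map $I_1\mapsto I$ on instances such that
\[
  \Pr(Q,I,\phi)=\kappa\cdot\Pr(Q_1,I_1,\phi_1).
\]
\end{lem}

\begin{proof}
Choose variables $x$ and $y$ such that $\atoms(x)$ and $\atoms(y)$ intersect and
are incomparable. Partition $Q$ into the sets $Q_\rR$, $Q_\rS$, $Q_\rT$, $Q_0$
of atoms that contain, respectively, $x$ but not~$y$, both variables, $y$ but
not~$x$, and neither. Let $\phi_1(\rR)$, $\phi_1(\rS)$, $\phi_1(\rT)$, $\kappa$
be the products of~$\phi$ over these four sets. The first three sets are
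nonempty, so $\phi_1$ has values in $(0,1)$.

Call $e=(a,b)$ a \emph{match} if $\rR(a),\rS(a,b),\rT(b)\in I_1$. Facts that
belong to no match do not affect~$Q_1$, so we delete them. If there is no match,
take $I=\emptyset$. Otherwise, fix a constant~$c$, let $h_e$ map $x$ to~$a$, $y$
to~$b$ and all other variables to~$c$, and set $I=\bigcup_e h_e(Q)$. We claim:
\begin{equation}\label{eq:hom}
  \text{every homomorphism from $Q$ to $I$ is one of the maps $h_e$.}
\end{equation}
Indeed, since $Q$ is self-join-free, a homomorphism $h$ sends each atom $A$ to
$h_e(A)$ for some match~$e$, which may depend on~$A$. So $h$ sends all variables
other than $x$ and~$y$ to~$c$, and any atom of~$Q_\rS$ shows that $(h(x),h(y))$
is a match.

For a match $e=(a,b)$, call $h_e(Q_\rR)$, $h_e(Q_\rS)$, $h_e(Q_\rT)$ the
\emph{blocks} of the facts $\rR(a)$, $\rS(a,b)$, $\rT(b)$. Each block depends
only on its fact, and $I_0=h_e(Q_0)$ does not depend on~$e$. The blocks of
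distinct facts are disjoint from each other and from~$I_0$. Given a random
possible world $J\subseteq I$, let $J_1$ consist of the facts of~$I_1$ whose
block is contained in~$J$. Then $J_1$ is a random possible world of~$I_1$
under~$\phi_1$. It is independent of the event $I_0\subseteq J$, which has
probability~$\kappa$. By~\eqref{eq:hom}, we have $J\models Q$ exactly when
$I_0\subseteq J$ and $J_1\models Q_1$.
\end{proof}

Theorem~\ref{thm:WUR} thus follows from the next statement
(\cite[Theorem~4.3]{AK22}), which we prove in Sections~\ref{sec:encode}
and~\ref{sec:decode}.

\begin{thm}\label{thm:Q1}
If $\phi$ is a weighting of~$Q_1$ with $\phi(\rR)<1$ and $\phi(\rT)<1$, then
$\WUR(Q_1,\phi)$ is \#P-hard.
\end{thm}

\section{Encoding a Graph}\label{sec:encode}

Write $\rho=\phi(\rR)$, $\sigma=\phi(\rS)$ and $\tau=\phi(\rT)$, so that
$0<\rho,\tau<1$ and $0<\sigma\le1$. Let $G=(V,E)$ be a simple graph with
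$n\ge1$ vertices and $m$ edges. For $X\subseteq V$, let $\ee(X)$ be the number
of edges with both ends in~$X$. We want to count the sets $X$ with $\ee(X)=0$.

\paragraph{The gadget.}
Let $F\subseteq V$ have one or two elements. A \emph{gadget on~$F$} consists of
a fact $\rT(w)$, where $w$ is a fresh constant, and the facts $\rS(v,w)$ for
$v\in F$. We say that it \emph{fires} in a possible world if that world contains
$\rR(v)$, $\rS(v,w)$ and $\rT(w)$ for some $v\in F$.

Suppose that the $\rR$-facts of zero, one or two vertices of~$F$ are present.
The probability that the gadget does not fire is then, respectively,
\[
  1,\qquad \alpha=1-\sigma\tau,\qquad \beta=1-(2\sigma-\sigma^2)\tau.
\]
We have $0<\alpha<1$ and
\begin{equation}\label{eq:gap}
  \beta-\alpha^2=\sigma^2\tau(1-\tau)>0.
\end{equation}
For example, $\sigma=\tau=\frac12$ gives $\alpha=\frac34$, $\beta=\frac58$ and
$\beta/\alpha^2=\frac{10}{9}$.

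\paragraph{The instance.}
Let $k\ge1$ and $\ell\ge kn$ be integers, to be chosen in
Section~\ref{sec:decode}. The instance $I$ consists of:
\begin{itemize}
\item the fact $\rR(v)$, for each vertex $v$;
\item $k$ gadgets on $\{u,v\}$, for each edge $\{u,v\}$;
\item $\ell-k\deg(v)$ gadgets on $\{v\}$, for each vertex $v$.
\end{itemize}
Thus every vertex lies in exactly $\ell$ gadgets.

\begin{clm}\label{clm:prob}
Let $\lambda=(\beta/\alpha^2)^k$ and $\mu=\alpha^\ell\rho/(1-\rho)$. Then
\[
  1-\Pr(Q_1,I,\phi)=(1-\rho)^n\sum_{X\subseteq V}\mu^{|X|}\lambda^{\ee(X)}.
\]
\end{clm}

\begin{proof}
Condition on the event that $X$ is the set of vertices whose $\rR$-fact is
present. This event has probability $\rho^{|X|}(1-\rho)^{n-|X|}$. The gadgets
share no facts, so they now fire independently, and $Q_1$ is false exactly when
none of them fires.

There are $\ell|X|$ incidences between vertices of~$X$ and gadgets. Exactly
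$k\,\ee(X)$ gadgets meet $X$ twice, so exactly $\ell|X|-2k\,\ee(X)$ meet it
once. The conditional probability that $Q_1$ is false is therefore
\[
  \alpha^{\ell|X|-2k\,\ee(X)}\,\beta^{k\,\ee(X)}
  =\alpha^{\ell|X|}\lambda^{\ee(X)}.
\]
Multiplying by the probability of~$X$ and summing gives the claim.
\end{proof}

\section{Decoding the Oracle Answer}\label{sec:decode}

Choose the least $k\ge1$, and then the least $\ell\ge kn$, such that
\begin{equation}\label{eq:scales}
  1/\lambda<2^{-n}
  \qquad\text{and}\qquad
  \mu\lambda^m<2^{-n}.
\end{equation}
Since $\beta/\alpha^2>1$ and $\alpha<1$ are constants, we have $k=O(n)$ and
$\ell=O(n(n+m))$. Hence $k$, $\ell$ and $I$ can be computed in polynomial time.
By Claim~\ref{clm:prob}, one oracle call on~$I$ gives us the number
\[
  Z=\sum_{i=0}^{n}\sum_{j=0}^{m}N_{i,j}\,\mu^i\lambda^j,
\]
where $N_{i,j}$ counts the sets $X\subseteq V$ with $|X|=i$ and $\ee(X)=j$.

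\begin{clm}\label{clm:digits}
All the numbers $N_{i,j}$ can be computed from $Z$ in time polynomial in the
size of~$G$.
\end{clm}

\begin{proof}
Let $p_1,p_2,\dots$ be the monomials $\mu^i\lambda^j$ in the order
\[
  \lambda^m,\dots,\lambda,1,\quad
  \mu\lambda^m,\dots,\mu\lambda,\mu,\quad\dots,\quad
  \mu^n\lambda^m,\dots,\mu^n\lambda,\mu^n,
\]
and let $d_1,d_2,\dots$ be their coefficients, which are nonnegative integers
with sum~$2^n$. Each ratio $p_{t+1}/p_t$ is $1/\lambda$ or $\mu\lambda^m$, and
so is less than $2^{-n}$ by~\eqref{eq:scales}. It follows that
$0\le\sum_{s>t}d_sp_s<p_t$ for every~$t$, that is,
\[
  d_t=\Bigl\lfloor \frac{Z-\sum_{s<t}d_sp_s}{p_t}\Bigr\rfloor .
\]
This formula yields the $(n+1)(m+1)$ coefficients one after another. All numbers
involved are rationals of polynomial bit length.
\end{proof}

The graph $G$ has $\sum_i N_{i,0}$ independent sets. By Theorem~\ref{thm:IS},
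this proves Theorem~\ref{thm:Q1}, and with it Theorems~\ref{thm:WUR}
and~\ref{thm:UR}.

\section{Deterministic Relations}\label{sec:det}

Amarilli and Kimelfeld also classify the weightings that may take the value~$1$
\cite[Theorem~8.5]{AK22}, using a criterion of Dalvi and Suciu~\cite{DS07}.
Since Theorem~\ref{thm:Q1} allows $\phi(\rS)=1$, the hard side needs only a
small change to Lemma~\ref{lem:transfer}. The tractable side is due
to~\cite{DS07}, and we include a proof for completeness.

\begin{defi}
Call an atom $A$ \emph{uncertain} if $\phi(A)<1$. A \emph{hardness pattern} of
$Q$ and~$\phi$ consists of atoms $A_0,\dots,A_{r+1}$ of~$Q$ and variables
$z_0,\dots,z_r$, where $r\ge1$, such that:
\begin{itemize}
\item $A_0$ and $A_{r+1}$ are uncertain;
\item each $z_i$ occurs in both $A_i$ and $A_{i+1}$;
\item $A_0$ contains none of $z_1,\dots,z_r$, and $A_{r+1}$ contains none of
  $z_0,\dots,z_{r-1}$.
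\end{itemize}
\end{defi}

\begin{thm}\label{thm:det}
For a self-join-free CQ $Q$ and a weighting~$\phi$, the problem $\WUR(Q,\phi)$
is \#P-hard if there is a hardness pattern, and can be solved in polynomial time
if there is none.
\end{thm}

\begin{proof}
\emph{Hardness.}
Given a pattern, we follow the proof of Lemma~\ref{lem:transfer} with $x=z_0$
and $y=z_r$, making two changes. First, $h_e$ sends $z_1,\dots,z_{r-1}$ to a
fresh constant $c_e$, different for each match~$e$. Second, every atom that
contains one of these variables is moved to~$Q_\rS$.

For $A\in Q_\rS$, the fact $h_e(A)$ still determines~$e$, so the blocks remain
disjoint. To check~\eqref{eq:hom}, let $h$ be a homomorphism from $Q$ to~$I$. As
before, it sends all variables other than $z_0,\dots,z_r$ to~$c$, and for
$1\le i\le r$ we have $h(A_i)=h_{e_i}(A_i)$ for some match~$e_i$. For
$1\le i<r$ we get $c_{e_i}=h(z_i)=c_{e_{i+1}}$, so all the $e_i$ are the same
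match~$e$. The atoms $A_1,\dots,A_r$ together contain $z_0,\dots,z_r$, and so
$h=h_e$.

The identity of Lemma~\ref{lem:transfer} therefore still holds. Since
$A_0\in Q_\rR$ and $A_{r+1}\in Q_\rT$, we have $\phi_1(\rR)<1$ and
$\phi_1(\rT)<1$, and Theorem~\ref{thm:Q1} applies.

\medskip\noindent\emph{Tractability.}
Suppose that there is no pattern. This remains true if we delete atoms or
replace a variable by a constant. We evaluate $Q$ recursively, using the first
of the following rules that applies.
\begin{enumerate}
\item If $Q$ has no variable or no uncertain atom, compute its probability
  directly.
\item If $Q$ splits into two nonempty parts with no common variable, multiply
  their probabilities.
\item If a variable $z$ occurs in all uncertain atoms, return
  $1-\prod_a\bigl(1-\Pr(Q[a/z],I,\phi)\bigr)$, where $a$ ranges over the
  constants of~$I$ and $Q[a/z]$ is $Q$ with $z$ replaced by~$a$.
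\end{enumerate}
The last two rules are correct because, without self-joins, the events being
combined depend on disjoint sets of uncertain facts. The depth of the recursion
is bounded in terms of~$Q$, so the running time is polynomial.

It remains to show that rule~3 applies when the first two do not. In that case
every atom has a variable, and any two variables are joined by a \emph{path},
that is, a sequence of variables in which consecutive ones share an atom. Let
$P(v)$ be the set of uncertain atoms containing the variable~$v$, and choose $z$
with $P(z)$ maximal under inclusion. Suppose that some uncertain atom does not
contain~$z$. Then there is a path $z=v_0,\dots,v_s$ with
$P(v_s)\not\subseteq P(z)$; take a shortest one. Pick
$B\in P(v_s)\setminus P(z)$ and, by the maximality of $P(z)$, pick
$A\in P(z)\setminus P(v_s)$. As the path is shortest, $B$ contains none of
$v_0,\dots,v_{s-1}$. Let $t<s$ be the last index such that $v_t$ occurs in~$A$.
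The variables $v_t,\dots,v_s$, with the atom~$A$, the atoms linking them, and
the atom~$B$, form a hardness pattern. This is a contradiction.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

We have derived the hardness of uniform and weighted uniform reliability for
self-join-free CQs from one gadget and one oracle call. The proof shows where
each hypothesis of Theorem~\ref{thm:Q1} is used. The condition $0<\rho<1$ gives
every vertex set a positive probability, and the conditions $\sigma>0$ and
$0<\tau<1$ give~\eqref{eq:gap}. It also shows that, under these hypotheses,
$Q_1$ stays hard on instances where each constant is the second argument of at
most two $\rS$-facts.

Our argument does not address queries with self-joins or unions of CQs, for
which Lemma~\ref{lem:transfer} is not available. The corresponding question for
such queries is discussed in~\cite{AK22,KS21,Ama23}.

\end{document}
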